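# Sharp Stability of the Axiomatic Characterization of Monotone Influence Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a rule for scoring features from labeled data obeys a list of natural axioms only up to an error $\varepsilon$. How far can it be from a rule that obeys them exactly? Sliwinski, Strobel and Zick showed that six exact axioms single out the *monotone influence measures* (MIM) in binary classification. We strengthen their theorem to approximate axioms and any number of classes. A measure that is $L$-Lipschitz in each datapoint lies within $O(m\min\{L,\sqrt{\varepsilon L}\log 2m\})$ of one fixed MIM on every dataset of size $m$ and radius one. The constant depends on neither the number of features nor the number of classes. Tuning the MIM to the size of the data replaces $\log m$ by $\log\min\{m,2L/\varepsilon\}$. Both rates are optimal for every fixed number of features and classes. The method also gives a stable characterization of $k$-wise feature interactions.

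## 1. Introduction

A person who contests an automated decision often has access to past decisions but not to the classifier. Data-driven influence measures serve this situation: they score the features of a point of interest using only a labeled dataset. Sliwinski, Strobel and Zick (2019, Theorem 4.2) proved that shift invariance, rotation and reflection faithfulness, continuity, flip invariance, monotonicity and non-bias force such a measure to have the form

$$\sum_{y}\pm\,\alpha(\|y-x\|)\,(y-x).$$

Here $x$ is the point of interest, $\alpha\ge0$, and the sign records whether $y$ has the same label as $x$.

That theorem says nothing about a measure that violates an axiom by a small amount, as a numerical approximation may. Its proof does not tolerate errors well either. It locates the influence vector as the intersection of two lines, once for each datapoint. Every intersection can multiply the error, by an arbitrarily large factor when the lines are nearly parallel. This paper answers the resulting question:

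> *If an influence measure almost satisfies the axioms, how close must it be to a MIM?*

### 1.1 Our Contribution

We allow every axiom except continuity to fail by $\varepsilon$, and we allow $K\ge2$ classes (Section 3). The main result, Theorem 4.5, bounds the distance to a MIM in terms of $\varepsilon$ and the modulus of continuity of the measure. It holds on every dataset, with absolute constants. Three of the six axioms are needed only on datasets with at most two points. The case $\varepsilon=0$, $K=2$ is the theorem of Sliwinski et al., with two corrections explained in Section 3.2.

For $L$-Lipschitz measures with $0<\varepsilon\le L$, we determine the worst-case distance to the best MIM. On datasets of radius at most $1$ and size at most $M$, where $M\ge2$, the answers are as follows for fixed dimension $n\ge2$ and fixed $K$.

| Quantity | Worst-case order | Upper bound | Lower bound |
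|---|---|---|---|
| Error divided by the size of the dataset | $\min\{L,\sqrt{\varepsilon L}\,\log M\}$ | Theorem 4.5 | Theorem 6.2(a) |
| Error divided by $M$ | $\sqrt{\varepsilon L}\,\log\min\{M,2L/\varepsilon\}$ | Theorems 4.5, 5.2 | Theorem 6.2(b) |

The measures in the lower bounds satisfy all axioms other than monotonicity exactly.

Section 7 extends the main theorem to interactions of any order. Sliwinski et al. list both multiclass labels and $k$-wise interactions as open directions.

### 1.2 Related Work

Our starting point is Sliwinski et al. (2019). The axioms and the MIM formula are theirs. Our Lemmas 4.1 and 4.2 are approximate versions of their Lemma 4.1 and of the base case of their induction. We replace their inductive step by a different argument. We know of no earlier quantitative version of their theorem.

Datta, Datta, Procaccia and Zick (2015) and Davila-Pena, Saavedra-Nieves and Casas-Méndez (2024) axiomatize the overall influence of a feature on a dataset. Datta, Sen and Zick (2016) and Sundararajan, Taly and Yan (2017) treat individual predictions, assuming access to the model. The interaction measures of Janizek, Sturmfels and Lee (2020) and of Patel, Strobel and Zick (2021) also require such access. In decision theory, Billot, Gilboa, Samet and Schmeidler (2005) derive similarity-weighted averages from an axiom on merging databases. All of these characterizations concern exact axioms.

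Several ideas come from analysis. The stability question follows Hyers (1941). Repeated halving with a logarithmic loss is standard for quasi-linear maps (Kalton, 1978), and our lower bound is a spatially localized version of the entropy-type maps of Ribe (1979) and Kalton and Peck (1979). Lemma 4.3 uses the multilinear extension of Owen (1972) and the Margulis–Russo formula (see O'Donnell, 2014). It recovers second derivatives from derivatives of the constrained components, a device familiar from proofs of Korn's inequality.

## 2. The Model

There are $n\ge2$ features and $K\ge2$ classes. A *labeled point* is a vector $y\in\mathbb R^n$ with a label $c(y)\in[K]$. A *dataset* $(x,S)$ consists of a labeled point of interest $x$ and a finite multiset $S$ of further labeled points. Positions may coincide, and unions add multiplicities. The *size* of the dataset is $|S|$, and its *radius* is $\max_{y\in S}\|y-x\|$.

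An *influence measure* assigns a vector $\phi(x,S)\in\mathbb R^n$ to every dataset. Vector norms are Euclidean, and $\log$ has base $2$.

Put $\sigma(y)=1$ if $c(y)=c(x)$, and $\sigma(y)=-1/(K-1)$ otherwise. For $\alpha:(0,\infty)\to[0,\infty)$, define

$$\mathrm{MIM}_\alpha(x,S)=\sum_{y\in S}\sigma(y)\,\alpha(\|y-x\|)\,(y-x),$$

where points located at $x$ contribute zero. We call $\alpha$ *admissible* if $r\alpha(r)$ is continuous and tends to $0$ as $r\to0$.

## 3. Approximate Axioms for Data-Driven Influence

A measure satisfies the axioms *with tolerance* $\varepsilon\ge0$ if the following hold.

1. **Shift Invariance:** $\|\phi(x+b,S+b)-\phi(x,S)\|\le\varepsilon$ for all $b\in\mathbb R^n$.
2. **Rotation and Reflection Faithfulness:** $\|\phi(Ax,AS)-A\phi(x,S)\|\le\varepsilon$ for all orthogonal $A$.
3. **Continuity:** with $x$ and the labels fixed, $\phi(x,S)$ is continuous in the positions of the points of $S$.
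4. **Flip Invariance:** permuting the names of the classes changes $\phi(x,S)$ by at most $\varepsilon$ in norm.
5. **Monotonicity:** suppose $y_i>x_i$. Then $\phi_i(x,S\cup\{y\})-\phi_i(x,S)$ is at least $-\varepsilon$ if $c(y)=c(x)$, and at most $\varepsilon$ otherwise.
6. **Non-Bias:** $\|\mathbb E\,\phi(x,S)\|\le\varepsilon$ when $c(x)$ is fixed and the labels in $S$ are independent and uniform on $[K]$.

For $S=\emptyset$, Axiom 6 says that $\|\phi(x,\emptyset)\|\le\varepsilon$.

### 3.1 The Case for a Modulus of Continuity

Fix $x$, $m$ and $R$. Let $\omega_{x,m,R}(t)$ be the largest change in $\phi(x,S)$ caused by moving one point of $S$ a distance at most $t$, where both datasets have size at most $m$ and radius at most $R$. By Axiom 3 and compactness, this quantity is finite and tends to $0$ with $t$. We call $\phi$ *$L$-Lipschitz* if $\omega_{x,m,R}(t)\le Lt$ always holds.

Some such quantity must appear in any stability bound. Taking $M=2$ and $L\to\infty$ in Theorem 6.2(a) shows that, for each $\varepsilon>0$, the six axioms alone permit arbitrarily large errors on datasets with at most three points.

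### 3.2 Two Conditions in the Exact Theorem

The statement of Sliwinski et al. needs two additional conditions. First, $\mathrm{MIM}_\alpha$ is continuous only when $\alpha$ is admissible. Second, one needs $n\ge2$. For $n=1$ and $K=2$, the measure $\big(\sum_{y\in S}\sigma(y)(y-x)\big)^3$ satisfies all six axioms exactly and is not a MIM.

## 4. Characterizing Approximately Monotone Influence Measures

We first study the effect of one datapoint. We then show that influence is nearly additive over unions of datasets. Throughout Sections 4 and 5, $\phi$ satisfies the axioms with tolerance $\varepsilon$.

**Lemma 4.1.** *Let $\Delta=\phi(x,S\cup\{y\})-\phi(x,S)$. Then $|\langle u,\Delta\rangle|\le3\varepsilon$ for every unit vector $u\perp y-x$. In particular, $\|\Delta\|\le3\varepsilon$ if $y$ is located at $x$.*

*Proof.* Let $s$ be the sign of $\sigma(y)$. First consider a unit vector $u$ with $\langle u,y-x\rangle>0$, and choose an orthogonal matrix $A$ with first row $u$. Then $(Ay)_1>(Ax)_1$. Axiom 5 for the rotated data and two applications of Axiom 2 give $s\langle u,\Delta\rangle\ge-3\varepsilon$.

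If $u\perp y-x$, apply this to the point $y+tu$ and let $t\downarrow0$, using Axiom 3. Repeating the argument with $-u$ gives the claim. ∎

**Lemma 4.2.** *There is an admissible $\alpha$ such that $\|\phi(x,\{y\})-\mathrm{MIM}_\alpha(x,\{y\})\|\le11\varepsilon$ for all $x,y$. This uses the axioms only on datasets of size at most $1$. The bound for a given pair uses Axiom 6 only for $S=\emptyset$ and at radius $\|y-x\|$.*

*Proof.* For $r\ge0$, let $P_b(r)=\phi(0,\{re_1\})$, where $0$ has label $1$ and $re_1$ has label $b$. Put $g(r)=\langle e_1,P_1(r)\rangle$.

Since $\|\phi(0,\emptyset)\|\le\varepsilon$, Lemma 4.1 shows that $|g(0)|\le4\varepsilon$ and that the part of $P_1(r)$ orthogonal to $e_1$ has norm at most $4\varepsilon$. Axioms 3 and 5 give $g(r)\ge-2\varepsilon$. Define

$$a(r)=\max\{0,\,g(r)-4\varepsilon\},\qquad \alpha(r)=a(r)/r.$$

Then $a$ is continuous and $a(0)=0$, so $\alpha$ is admissible. Also $|a-g|\le4\varepsilon$, so $\|P_1(r)-a(r)e_1\|\le6\varepsilon$.

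Axiom 6 gives $\|\sum_bP_b(r)\|\le K\varepsilon$, and Axiom 4 gives $\|P_b(r)-P_2(r)\|\le\varepsilon$ for $b\ge3$. Hence $\|P_1(r)+(K-1)P_2(r)\|\le2(K-1)\varepsilon$, and

$$\Big\|P_2(r)+\frac{a(r)}{K-1}e_1\Big\|\le8\varepsilon.$$

Every dataset of size $1$ reduces to one of these two by a shift, an orthogonal map and a permutation of the classes. These steps add at most $3\varepsilon$. ∎

The next lemma concerns a set function whose $j$-th marginal contribution always lies near a prescribed line. It controls all the elements at once, so errors do not compound.

**Lemma 4.3.** *Let $\gamma_1,\dots,\gamma_N$ be unit vectors in a Euclidean space $V$, with $s_{ij}=(1-\langle\gamma_i,\gamma_j\rangle^2)^{1/2}>0$ for $i\ne j$. Let $H:2^{[N]}\to V$ satisfy $H(\emptyset)=0$. Suppose that $H(I\cup\{j\})-H(I)$ is within $\delta_j$ of $\mathbb R\gamma_j$ whenever $j\notin I$. Then*

$$\Big\|H([N])-\sum_jH(\{j\})\Big\|\le\pi\sum_j\delta_j\Big(\sum_{i\ne j}s_{ij}^{-2}\Big)^{1/2}.$$

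*Proof.* Fix a unit vector $v$. For each pair $\{i,j\}$ we can write

$$v=b_{ij}+b_{ji},\qquad b_{ij}\perp\gamma_j,\quad b_{ji}\perp\gamma_i,\quad \|b_{ij}\|,\|b_{ji}\|\le1/s_{ij}.$$

To see this, let $\nu_i,\nu_j$ be unit normals to $\gamma_i,\gamma_j$ in the plane that they span. Write $v=t_i\nu_i+t_j\nu_j+v''$, with $v''$ orthogonal to that plane. Taking inner products with $\gamma_i$ and $\gamma_j$ gives $|t_i|,|t_j|\le\|v-v''\|/s_{ij}$. Then $b_{ij}=t_j\nu_j+v''/2$ and $b_{ji}=t_i\nu_i+v''/2$ are as required.

For a set function $f$, put $D_jf(I)=f(I\cup\{j\})-f(I\setminus\{j\})$. Let $I_p$ contain each index independently with probability $p$. For $0<p<1$, set

$$\xi_i=\frac{\mathbf 1_{\{i\in I_p\}}-p}{p(1-p)}.$$

These variables are independent, with mean $0$ and variance $1/(p(1-p))$. Direct calculation gives

$$\frac{d}{dp}\mathbb Ef(I_p)=\sum_i\mathbb ED_if(I_p),\qquad \mathbb ED_if(I_p)=\mathbb E[\xi_if(I_p)].$$

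Let $h(p)=\mathbb EH(I_p)$. Since $D_jD_j=0$ and $D_iD_j=D_jD_i$,

$$\langle v,h''(p)\rangle=2\sum_j\sum_{i\ne j}\mathbb E\langle b_{ij},D_iD_jH(I_p)\rangle=2\sum_j\mathbb E\Big\langle\sum_{i\ne j}\xi_ib_{ij},\,D_jH(I_p)\Big\rangle.$$

The vector $\sum_{i\ne j}\xi_ib_{ij}$ is orthogonal to $\gamma_j$. Its inner product with $D_jH(I_p)$ is therefore at most $\delta_j$ times its norm. Bounding the expected norm by the root mean square gives

$$\langle v,h''(p)\rangle\le\frac{2}{\sqrt{p(1-p)}}\sum_j\delta_j\Big(\sum_{i\ne j}s_{ij}^{-2}\Big)^{1/2}.$$

The vector to be bounded is $h(1)-h(0)-h'(0)=\int_0^1(1-p)h''(p)\,dp$. Since $\int_0^1\sqrt{(1-p)/p}\,dp=\pi/2$ and $v$ was arbitrary, the lemma follows. ∎

Applying Lemma 4.3 to individual datapoints would give a poor bound, because their directions can be nearly parallel. We instead project onto a plane and gather the points on a few well-separated lines. Write

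$$F(S)=\phi(x,S)-\phi(x,\emptyset).$$

**Lemma 4.4.** *Let $0<\theta\le1$ and $q=62\varepsilon/\theta+2\omega_{x,m,R}(\theta R)$. If $S=S_1\cup\dots\cup S_J$ has size at most $m$ and radius at most $R$, then*

$$\Big\|F(S)-\sum_{j=1}^JF(S_j)\Big\|\le q\,|S|\,\lceil\log J\rceil.$$

*Proof.* First let $J=2$, and put $W=F(S)-F(S_1)-F(S_2)$. Choose a two-dimensional subspace $E$ containing $W$, and let $\Pi$ be the orthogonal projection onto $E$. Let $N$ be the least even integer with $N\ge\pi/\theta$, so that $N\le(\pi+2)/\theta$. In orthonormal coordinates on $E$, put

$$\gamma_j=(\cos(j\pi/N),\ \sin(j\pi/N)),\qquad j\in[N].$$

For each $y\in S$, rotate $\Pi(y-x)$ inside $E$ onto a line $\mathbb R\gamma_j$, leaving the rest of $y-x$ unchanged. Use an even $j$ for points of $S_1$ and an odd $j$ for points of $S_2$. If $\Pi(y-x)=0$, assign any $j$ of the correct parity. An angle of at most $\pi/N\le\theta$ suffices. Each point thus keeps its distance from $x$ and moves by at most $\theta R$.

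Let $W'$ be the value of $W$ after these moves. Each point occurs in two terms of $W$, so

$$\|W-W'\|\le2|S|\,\omega_{x,m,R}(\theta R).$$

Let $U_j$ be the multiset of moved points assigned to $j$, and put $H(I)=\Pi F(\bigcup_{j\in I}U_j)$. The unit normal to $\gamma_j$ in $E$ is orthogonal to $y-x$ for all $y\in U_j$. Adding these points one at a time and using Lemma 4.1, we see that $H$ satisfies the hypothesis of Lemma 4.3 with $\delta_j=3\varepsilon|U_j|$.

We use the classical identity $\sum_{i=1}^{N-1}\sin^{-2}(i\pi/N)=(N^2-1)/3$. Since $\pi/\sqrt3<2$, Lemma 4.3 applied on any ground set $I\subseteq[N]$ gives

$$\Big\|H(I)-\sum_{j\in I}H(\{j\})\Big\|\le6N\varepsilon\sum_{j\in I}|U_j|.$$

Take $I$ to be $[N]$, the even indices and the odd indices in turn. The singleton terms cancel, leaving $\|\Pi W'\|\le12N\varepsilon|S|\le62\varepsilon|S|/\theta$. Since $W=\Pi W$, we obtain $\|W\|\le q|S|$.

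For general $J$, merge the parts in pairs for $\lceil\log J\rceil$ rounds. Each round costs at most $q|S|$. ∎

The main theorem follows by combining these estimates.

**Theorem 4.5.** *Let $n,K\ge2$. Suppose that $\phi$ satisfies Axioms 2, 3 and 5, and satisfies Axioms 1, 4 and 6 on datasets of size at most $1$, all with tolerance $\varepsilon\ge0$. Then there is an admissible $\alpha$ such that, for every dataset of size $m\ge1$ and radius at most $R$, and every $\theta\in(0,1]$,*

$$\|\phi(x,S)-\mathrm{MIM}_\alpha(x,S)\|\le12\varepsilon m+\Big(\frac{62\varepsilon}{\theta}+2\omega_{x,m,R}(\theta R)\Big)m\lceil\log m\rceil.\tag{1}$$

*If $\phi$ is $L$-Lipschitz, $0<\varepsilon\le L$ and $R=1$, then*

$$\|\phi(x,S)-\mathrm{MIM}_\alpha(x,S)\|\le76\,m\min\{L,\ \sqrt{\varepsilon L}\,\log(2m)\}.\tag{2}$$

*Proof.* The preceding lemmas use only the stated hypotheses. Take $\alpha$ from Lemma 4.2. The difference $\phi(x,S)-\mathrm{MIM}_\alpha(x,S)$ equals

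$$\Big(F(S)-\sum_{y\in S}F(\{y\})\Big)+\sum_{y\in S}\big(\phi(x,\{y\})-\mathrm{MIM}_\alpha(x,\{y\})\big)-(m-1)\phi(x,\emptyset).$$

Lemma 4.4 bounds the first term by $qm\lceil\log m\rceil$. The other two have norms at most $11\varepsilon m$ and $\varepsilon m$. This proves (1).

In the Lipschitz case, take $\theta=\sqrt{\varepsilon/L}$. Then $q\le64\sqrt{\varepsilon L}$, so the right side of (1) is at most $76m\sqrt{\varepsilon L}\log(2m)$.

For the other bound in (2), move every point to $x$ and apply Lemma 4.1. This gives $\|\phi(x,S)\|\le Lm+3\varepsilon m+\varepsilon\le5Lm$. In Lemma 4.2 we have $g(r)\le4\varepsilon+Lr$, so $a(r)\le Lr$ and $\|\mathrm{MIM}_\alpha(x,S)\|\le Lm$. The error is therefore at most $6Lm$. ∎

By rescaling, (2) holds at any radius $R$ with $LR$ in place of $L$.

**Corollary 4.6.** *For $n,K\ge2$, a measure satisfies the hypotheses of Theorem 4.5 with $\varepsilon=0$ if and only if it equals $\mathrm{MIM}_\alpha$ for an admissible $\alpha$. It then satisfies all six axioms exactly on all datasets.*

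*Proof.* For necessity, let $\theta\to0$ in (1). Conversely, Axioms 1–5 are immediate from the formula. Axiom 6 holds because $\mathbb E\sigma(y)=\frac1K-\frac{K-1}{K}\cdot\frac1{K-1}=0$. ∎

## 5. Choosing MIM Parameters for Large Datasets

Theorem 4.5 reads $\alpha$ from datasets of size one. If we care about datasets of size about $M$, it is better to read $\alpha$ from $M$ copies of one point. This removes the factor $\log M$.

In this section $\phi$ satisfies all six axioms on all datasets and is $L$-Lipschitz, with $0<\varepsilon\le L$. Put $\theta=\sqrt{\varepsilon/L}$ and $q=64\sqrt{\varepsilon L}$, so that Lemma 4.4 holds with this $q$ at radius $1$. Write $k\cdot y$ for $k$ copies of a labeled point $y$, and define

$$\psi(x,\emptyset)=0,\qquad\psi(x,\{y\})=F(M\cdot y)/M.$$

**Lemma 5.1.** *Let $y_1,\dots,y_J$ be within distance $1$ of $x$, and let $S=\bigcup_jk_j\cdot y_j$ have size at most $M$. Then*

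$$\Big\|F(S)-\sum_jk_j\psi(x,\{y_j\})\Big\|\le12qM\log(J+1).$$

*Proof.* Fix one of the points $y$, and let $d(k)=F(k\cdot y)-k\psi(x,\{y\})$ for $0\le k\le M$. Then $d(0)=d(M)=0$. Let $d^*=\max_k\|d(k)\|$.

If $k\le M/2$, Lemma 4.4 gives $\|d(2k)-2d(k)\|\le qM$, so $\|d(k)\|\le(d^*+qM)/2$. If $k>M/2$, it gives $\|d(k)+d(M-k)\|\le qM$, so $\|d(k)\|\le(d^*+3qM)/2$. Hence $d^*\le3qM$.

For $k\ge1$, write $M=\ell k+r$ with $0\le r<k$. Lemma 4.4 gives

$$\|\ell d(k)+d(r)\|\le qM\lceil\log(\ell+1)\rceil\le qM(1+\log\ell).$$

Since $M/(2k)\le\ell\le M/k$, it follows that $\|d(k)\|\le2qk\,(4+\log(M/k))$.

A distribution on $J+1$ outcomes has entropy at most $\log(J+1)$, so $\sum_{j:k_j>0}k_j\log(M/k_j)\le M\log(J+1)$. Splitting $S$ into its $J$ groups costs a further $qM\lceil\log J\rceil$. The total is at most $qM(9+3\log(J+1))\le12qM\log(J+1)$. ∎

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For each $M\ge1$ there is an admissible $\alpha$ such that every dataset of size at most $M$ and radius at most $1$ satisfies*

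$$\|\phi(x,S)-\mathrm{MIM}_\alpha(x,S)\|\le CM\sqrt{\varepsilon L}\,\big(n\log(2L/\varepsilon)+\log K\big).$$

*Proof.* On datasets of size at most $1$, $\psi$ satisfies Axioms 1–5 with tolerance $2\varepsilon$. For monotonicity, add the $M$ copies one at a time and divide by $M$. Moving the copies one at a time shows that $\psi$ is $L$-Lipschitz.

To check non-bias, place $M$ points at one position $y$ with $\|y-x\|\le1$, and label them independently and uniformly. Each label has expected count $M/K$, and $\|\mathbb EF\|\le2\varepsilon$. Taking expectations in Lemma 5.1 with $J=K$ shows that $\psi$ satisfies Axiom 6 at radius at most $1$ with tolerance

$$\varepsilon'=2\varepsilon+12q\log(K+1).$$

By Lemma 4.2 there is an admissible $\alpha$ with $\|\psi(x,\{y\})-\mathrm{MIM}_\alpha(x,\{y\})\|\le11\varepsilon'$ whenever $\|y-x\|\le1$.

By the usual volume bound, the unit ball around $x$ contains a $\theta$-net with at most $(3/\theta)^n$ points. Round $S$ to this net. This changes each of $F(S)$ and $\sum_{y\in S}\psi(x,\{y\})$ by at most $L\theta M$, and leaves $J\le K(3/\theta)^n$ distinct labeled points. By Lemma 5.1, the total error is at most

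$$\varepsilon+2L\theta M+12qM\log\big(1+K(3/\theta)^n\big)+11\varepsilon'M.$$

Substituting the values of $\theta$, $q$ and $\varepsilon'$ gives the result. ∎

## 6. Optimality of the Bounds

Our examples weight each point by the logarithm of the local density of the data.

Fix $\theta\in(0,1]$ and $t_0\ge0$. Define two $1$-Lipschitz maps,

$$\rho(z)=\frac{z}{\max\{1,\|z\|\}},\qquad \tau(t)=\min\{\max\{t-t_0,0\},\,1/\theta\}.$$

For a multiset $Z=\{z_1,\dots,z_m\}$ in $\mathbb R^n$, put

$$\mu_j=\sum_{i=1}^me^{-\|z_i-z_j\|/\theta},\qquad \Phi(Z)=\sum_{j=1}^m\tau(\ln\mu_j)\,\rho(z_j).$$

**Lemma 6.1.** *There is a constant $B_n$, depending only on $n$, such that for every $Z$ and $z$ the increment $\Phi(Z\cup\{z\})-\Phi(Z)$ lies within $B_n\theta$ of a nonnegative multiple of $z$. Moreover, this increment is $(B_n+2)/\theta$-Lipschitz in $z$.*

*Proof.* Put $\kappa_j=e^{-\|z-z_j\|/\theta}$. We first show that

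$$\sum_j\Big(1+\frac{\|z-z_j\|}{\theta}\Big)\frac{\kappa_j}{\mu_j}\le B_n.\tag{3}$$

Partition $\mathbb R^n$ into a grid of cubes of diameter $\theta$, with a vertex at $z$. If a cube $Q$ contains $N_Q$ points of $Z$, each of them has $\mu_j\ge N_Q/e$. The function $(1+t)e^{-t}$ decreases on $[0,\infty)$. So $Q$ contributes at most $e(1+t_Q)e^{-t_Q}$ to (3), where $t_Q=\operatorname{dist}(z,Q)/\theta$. The sum over all cubes converges to a number $B_n$ that depends only on $n$.

The increment equals

$$\tau\Big(\ln\Big(1+\sum_j\kappa_j\Big)\Big)\rho(z)+\sum_jw_j\rho(z_j),$$

where $w_j=\tau(\ln(\mu_j+\kappa_j))-\tau(\ln\mu_j)$ lies in $[0,\kappa_j/\mu_j]$. Replacing every $\rho(z_j)$ by $\rho(z)$ gives a nonnegative multiple of $z$. By (3), this replacement changes the vector by at most $B_n\theta$.

Now move $z$ along a line at unit speed. Almost everywhere, $|\kappa_j'|\le\kappa_j/\theta$ and $|w_j'|\le\kappa_j/(\theta\mu_j)$. Since $\tau\le1/\theta$ and $\|\rho\|\le1$, the first term has derivative of norm at most $2/\theta$. By (3), the second has derivative of norm at most $B_n/\theta$. ∎

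**Theorem 6.2.** *For every $n\ge2$ there is $c_n>0$ such that the following holds for all $K\ge2$ and $0<\varepsilon\le L$. In each part, $\phi$ is $L$-Lipschitz, satisfies Axiom 5 with tolerance $\varepsilon$, and satisfies the other five axioms exactly.*

*(a) There is a $\phi$ such that, for every $M\ge2$ and every $\alpha$, some dataset of radius $1$ and size $m\in\{1,M\}$ has*

$$\|\phi(x,S)-\mathrm{MIM}_\alpha(x,S)\|\ge c_n\,m\min\{L,\sqrt{\varepsilon L}\,\log M\}.$$

*(b) For every $M\ge2$ there is a $\phi$ such that, for every $\alpha$, some dataset of radius at most $1$ and size at most $M$ has*

$$\|\phi(x,S)-\mathrm{MIM}_\alpha(x,S)\|\ge c_n\,M\sqrt{\varepsilon L}\,\log\min\{M,2L/\varepsilon\}.$$

*Proof.* Put $\theta=\sqrt{\varepsilon/L}$ and $\lambda=\sqrt{\varepsilon L}/(B_n+2)$. From a dataset $(x,S)$, form a random multiset $Z$ as follows. A point $y$ with $c(y)=c(x)$ contributes $y-x$. Each other point independently contributes $x-y$ with probability $1/(K-1)$, and nothing otherwise. Define

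$$\phi(x,S)=\lambda\,\mathbb E\,\Phi(Z).$$

Axioms 1, 2 and 4 hold exactly by construction. By Lemma 6.1, $\phi$ is Lipschitz with constant $\lambda(B_n+2)/\theta=L$, and is monotone with tolerance $\lambda B_n\theta\le\varepsilon$. Under uniform random labels, each point independently contributes $y-x$ or $x-y$ with probability $1/K$ each. Thus $Z$ and $-Z$ have the same distribution. As $\Phi(-Z)=-\Phi(Z)$, Axiom 6 holds exactly.

In the datasets below, $x=0$ and all labels agree.

(a) Take $t_0=0$. Then $\phi(0,\{e_1\})=0$, while

$$\phi(0,M\cdot e_1)=\lambda M\min\{\ln M,1/\theta\}\,e_1.$$

A MIM takes the values $\alpha(1)e_1$ and $M\alpha(1)e_1$ on these datasets. On one of them, the error divided by the size is at least $\frac\lambda2\min\{\ln M,1/\theta\}$. Since $\lambda/\theta=L/(B_n+2)$, this proves (a).

(b) Put $k=\min\{M,1+\lfloor1/\theta\rfloor\}\ge2$ and $\ell=\lfloor M/k\rfloor$, so that $k\ell\ge M/2$. Take equally spaced numbers $1/2=r_1<\dots<r_k=1$. Their spacing is at least $\theta/2$, so

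$$\beta:=\max_j\sum_ie^{-|r_i-r_j|/\theta}\le\min\Big\{1+(k-1)e^{-1/2},\ \frac{1+e^{-1/2}}{1-e^{-1/2}}\Big\}\le\min\{0.81k,\,5\}.$$

Using the first bound for $k\le25$ and the second for $k>25$, we get $\ln(k/\beta)\ge(\ln k)/16$. Also $\ln(k/\beta)\le\ln k\le k-1\le1/\theta$.

Take $t_0=\ln(\ell\beta)$. Let $T$ contain $\ell$ copies of each $r_je_1$, and let $S_j$ contain $k\ell$ copies of $r_je_1$. Then

$$\phi(0,T)=0,\qquad\phi(0,S_j)=\lambda k\ell\,r_j\ln(k/\beta)\,e_1.$$

The average of the vectors $\phi(0,S_j)$ therefore differs from $\phi(0,T)$ by at least $\lambda M(\ln k)/64$. For a MIM, the average over the $S_j$ equals the value on $T$. Hence one of these $k+1$ datasets has error at least $\lambda M(\ln k)/128$.

Finally, $k\ge\min\{M,\max\{2,1/\theta\}\}$ and $\max\{2,1/\theta\}^3\ge2L/\varepsilon$. So $\ln k\ge\frac13\ln\min\{M,2L/\varepsilon\}$, which proves (b). ∎

## 7. Influence: From Features to Interactions

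An *interaction measure of order $k$* assigns to each dataset a symmetric $k$-linear form $\phi(x,S)$ on $\mathbb R^n$. Its value on $(e_{i_1},\dots,e_{i_k})$ scores the joint effect of the features $i_1,\dots,i_k$, which may repeat.

We use the norm $\|T\|=\max|T(u_1,\dots,u_k)|$, taken over unit vectors. By a theorem of Banach (1938), for symmetric $T$ this maximum is attained with $u_1=\dots=u_k$.

An orthogonal matrix acts by $(AT)(u_1,\dots,u_k)=T(A^\top u_1,\dots,A^\top u_k)$. Axioms 1–4 and 6 then make sense as written. We replace Axiom 5 by the following.

5′. **Joint Monotonicity:** let $\Delta=\phi(x,S\cup\{y\})-\phi(x,S)$ and $s\in\{-1,1\}$. If $s\,\sigma(y)\prod_{j=1}^k(y-x)_{i_j}\ge0$, then $s\,\Delta(e_{i_1},\dots,e_{i_k})\ge-\varepsilon$.

For example, a point with the label of $x$ that exceeds $x$ in two features cannot appreciably lower their interaction score. For $k=1$, the proof of Lemma 4.1 derives this axiom, with tolerance $3\varepsilon$, from the earlier ones.

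Write $z^{\otimes k}$ for the form $\prod_j\langle z,u_j\rangle$, and set

$$\mathrm{MIM}^{(k)}_\alpha(x,S)=\sum_{y\in S}\sigma(y)\,\alpha(\|y-x\|)\,(y-x)^{\otimes k}.$$

Here $\alpha\ge0$ is admissible if $r^k\alpha(r)$ is continuous and tends to $0$ as $r\to0$.

**Theorem 7.1.** *Suppose that an order-$k$ measure satisfies the hypotheses of Theorem 4.5, with Axiom 5′ in place of Axiom 5. Then (1) holds for $\mathrm{MIM}^{(k)}_\alpha$ with some admissible $\alpha$, after multiplying the right side by $2^{k/2}$. The measures that satisfy the axioms exactly are precisely the $\mathrm{MIM}^{(k)}_\alpha$ with admissible $\alpha$.*

*Proof.* Put $\eta=2^{k/2}$. We go through the three ingredients of Theorem 4.5.

*Increments.* Let $u,w$ be orthonormal with $w\perp y-x$. Take an orthogonal matrix with first rows $u,w$, and apply Axiom 5′ with both signs to the rotated data. With Axiom 2, this gives

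$$|\Delta(u_1,\dots,u_k)|\le3\varepsilon\quad\text{if all }u_j\in\{u,w\}\text{ and some }u_j=w.\tag{4}$$

In particular, $\|\Delta\|\le3\varepsilon$ if $y$ is located at $x$.

*Datasets of size one.* In Lemma 4.2, put $g(r)=P_1(r)(e_1,\dots,e_1)$. Again $|g(0)|\le4\varepsilon$ and $g\ge-2\varepsilon$. Define $a$ as before, and let $\alpha(r)=a(r)/r^k$.

For any unit vector $w\perp e_1$, (4) and the bound $|a-g|\le4\varepsilon$ show that all $2^k$ entries of $P_1(r)-a(r)e_1^{\otimes k}$ in the basis $e_1,w$ have absolute value at most $4\varepsilon$. Every unit vector lies in the span of such a pair. Hence $\|P_1(r)-a(r)e_1^{\otimes k}\|\le4\eta\varepsilon$. The remaining steps of Lemma 4.2 add $5\varepsilon$, for a total of at most $11\eta\varepsilon$.

*Additivity.* In Lemma 4.4, choose $E$ to contain a unit vector $v$ with $|W(v,\dots,v)|=\|W\|$. Move the points as before, and let $\Pi$ act on forms by restriction to $E$. Give forms on $E$ the Euclidean norm $\|\cdot\|_2$ of their $2^k$ entries. Then $\|W\|\le\|\Pi W\|_2$, and $\|\Pi T\|_2\le\eta\|T\|$ for every $T$.

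By (4), Lemma 4.3 applies to the unit vectors $\gamma_j^{\otimes k}$ with $\delta_j=3\eta\varepsilon|U_j|$. Their inner products are $\langle\gamma_i,\gamma_j\rangle^k$, so the quantities $s_{ij}$ are no smaller than before. Thus Lemma 4.4 holds with $\eta q$ in place of $q$.

The decomposition in the proof of Theorem 4.5 now gives the bound. For $\varepsilon=0$, let $\theta\to0$. The converse follows from the formula, as in Corollary 4.6. ∎

## 8. Conclusions and Future Work

The MIM characterization survives small violations of its axioms, for any number of classes and for interactions of any order. For Lipschitz measures, a relative violation $\varepsilon/L$ costs a relative error of $\sqrt{\varepsilon/L}$ times a logarithm. Neither the square root nor the logarithm can be removed.

The dependence on dimension is not fully settled. Theorem 4.5 holds uniformly in $n$, and the case $n=2$ shows that it is the best such bound up to an absolute constant. However, our lower-bound constant $c_n$ decreases with $n$, so a better rate may hold when $n$ grows with the dataset. We also do not know whether the factor $n$ in Theorem 5.2 or the factor $2^{k/2}$ in Theorem 7.1 is necessary.

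## References

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Mathematica*, 7, 36–44.

Billot, A., Gilboa, I., Samet, D., & Schmeidler, D. (2005). Probabilities as similarity-weighted frequencies. *Econometrica*, 73(4), 1125–1136.

Datta, A., Datta, A., Procaccia, A. D., & Zick, Y. (2015). Influence in classification via cooperative game theory. *IJCAI*. arXiv:1505.00036.

Datta, A., Sen, S., & Zick, Y. (2016). Algorithmic transparency via quantitative input influence. *IEEE Symposium on Security and Privacy*.

Davila-Pena, L., Saavedra-Nieves, A., & Casas-Méndez, B. (2024). On the influence of dependent features in classification problems: a game-theoretic perspective. arXiv:2408.02481.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27, 222–224.

Janizek, J. D., Sturmfels, P., & Lee, S.-I. (2020). Explaining explanations: axiomatic feature interactions for deep networks. arXiv:2002.04138.

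Kalton, N. J. (1978). The three space problem for locally bounded F-spaces. *Compositio Mathematica*, 37, 243–276.

Kalton, N. J., & Peck, N. T. (1979). Twisted sums of sequence spaces and the three space problem. *Transactions of the AMS*, 255, 1–30.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18(5), 64–79.

Patel, N., Strobel, M., & Zick, Y. (2021). High dimensional model explanations: an axiomatic approach. *FAccT*. arXiv:2006.08969.

Ribe, M. (1979). Examples for the nonlocally convex three space problem. *Proceedings of the AMS*, 73, 351–355.

Sliwinski, J., Strobel, M., & Zick, Y. (2019). Axiomatic characterization of data-driven influence measures for classification. *AAAI*. arXiv:1708.02153. Statement numbers refer to the arXiv version.

Sundararajan, M., Taly, A., & Yan, Q. (2017). Axiomatic attribution for deep networks. *ICML*.
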